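# Sensitivity of Optimal Transport Flow Matching to the Initial Point: An Integer Scaling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the samples of Optimal Transport Conditional Flow Matching (OT-CFM) respond to a finite perturbation of the initial noise, an effect that Lyapunov exponents do not detect. The target is an arbitrary compactly supported probability measure on a $C^2$ manifold without asymptotic directions, such as a sphere. Nothing is assumed about its density or its Brenier potential. We first prove a volume estimate for the proximal denoiser. It implies that the derivative of the Brenier map has no Cantor part, and that the $j$-th singular value of its Jacobian exceeds $\lambda$ with probability $O(\lambda^{-j-1})$. We then show that one integer $\kappa$, the codimension of the discontinuity set, governs the response. A perturbation of size $\varepsilon$ changes the sample macroscopically with probability of exact order $\varepsilon^\kappa$, and the Brenier map belongs to $W^{1,p}_{\rm loc}$ if and only if $p<\kappa$. If data on an $m$-dimensional manifold span more than $m(m+3)/2$ dimensions, then $\kappa=1$. Examples show that these exponents and this threshold are sharp, and that the curvature assumption cannot be dropped.

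## 1 Introduction

Flow matching [17] generates a sample by solving an ODE from a random initial point. In OT-CFM [20, 23], the vector field is built from an optimal transport (OT) coupling of noise and data. Its population trajectories are the segments
$$\Phi_t(x)=(1-t)x+tS(x),\qquad t\in[0,1],$$
where $S$ is the Brenier map from the noise distribution to the data distribution.

Fukumizu, Huang, Bao, Xu and Chandramoorthy [10] analyzed this flow for data on a low-dimensional manifold. They expressed its denoiser as a proximal operator. Under partial smoothness of the potential, they proved that the terminal Lyapunov exponents are $0$ in tangential directions and $-1$ in normal directions. Their experiments perturb the initial point, both randomly and along singular vectors of the endpoint Jacobian.

Two effects relevant to such experiments lie outside the Lyapunov analysis, which starts at a positive time. First, a direction with exponent $0$ can be amplified by an arbitrarily large factor near $t=0$. Second, $S$ can be discontinuous, and the flow then tears the noise space apart at the first instant. This raises the following question.

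> *How likely is a perturbation of size $\varepsilon$ of the initial point to move the sample by more than $\delta$?*

For a general target, the answer depends on fine properties of the density. In dimension one, for example, every bounded nondecreasing function is a Brenier map. This paper shows that curvature of the data manifold removes this freedom. The probability is at most $C(\varepsilon/\delta)^\kappa$ for an integer $\kappa$, and this exponent is exact.

The contributions are the following.

- We prove that, where the proximal denoiser lands on the data, it is nearly isometric in some direction only on a set of small volume (Proposition 3.1).
- We deduce that $S$ is a special function of bounded variation (SBV), with sharp tail bounds for every singular value of its Jacobian (Theorem 3.2).
- We show that the codimension $\kappa$ of the discontinuity set determines both the response to finite perturbations and the critical Sobolev exponent of $S$ (Theorem 4.1).
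- We show that $\kappa=1$ when the data span many dimensions, and we derive an error lower bound for learned flows with one-sided Lipschitz control (Proposition 4.3 and Corollary 4.4).

## 2 Formulation of the Sensitivity Problem via Proximal Operators

### 2.1 OT-CFM and its endpoint map

Let $P_0=N(0,I_d)$, and let $P_1$ have compact support $M$ with at least two points. By Brenier's theorem [5], there is a finite convex function $\Psi$ such that $S=\nabla\Psi$ pushes $P_0$ forward to $P_1$. We write $X_0\sim P_0$ and $X_1=S(X_0)$.

The conjugate $\phi=\Psi^*$ is the extended Brenier potential of [10], and the denoiser of that paper is $Q_t(x)=\operatorname{prox}_{\frac{1-t}{t}\phi}(x/t)$. We need it at only one time, so we put
$$Q(v):=\operatorname{prox}_\phi(v)=Q_{1/2}(v/2),\qquad R(v):=v-Q(v)=\operatorname{prox}_\Psi(v).$$
We use three standard facts from convex analysis [21].

**(F1)** The gradient $\nabla\Psi$ is continuous on the set where it exists, and it takes values in $M$. Moreover, $\partial\Psi(x)=\operatorname{conv}(\partial\Psi(x)\cap M)$. Hence $\Psi(x)=\max_{z\in M}\{\langle x,z\rangle-\phi(z)\}$. Also, $\phi$ is finite $P_1$-a.e., so $M\cap\operatorname{dom}\phi$ is dense in $M$.

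**(F2)** We have $Q(v)=y$ if and only if $y\in\partial\Psi(v-y)$, so every level set of $Q$ is convex. Both $Q$ and $R$ are 1-Lipschitz gradients of convex functions, and
$$\langle v-v',Q(v)-Q(v')\rangle\ge\|Q(v)-Q(v')\|^2. \tag{1}$$

**(F3)** (Alexandrov, Mignot.) For almost every $x$ there is a symmetric matrix $J=J(x)\succeq0$ such that $z=S(x)+Jh+o(\|h\|)$ uniformly over $z\in\partial\Psi(x+h)$. At such a point, $\Psi$ has a second-order Taylor expansion with Hessian $J$.

We call the points in (F3) *regular*, and denote the eigenvalues of $J$ by $\sigma_1\ge\sigma_2\ge\cdots$. Since $D\Phi_t=(1-t)I+tJ$, the nonzero $\sigma_j$ are the total amplification factors of the directions with Lyapunov exponent $0$.

### 2.2 Tears and the exponent κ

The following assumption is in force unless stated otherwise.

**(C)** The set $M$ is contained in an embedded $C^2$ submanifold $\mathcal N\subset\mathbb R^d$ of dimension $1\le m<d$. The second fundamental form of $\mathcal N$ satisfies $\mathrm{II}_y(e,e)\ne0$ for every $y\in M$ and every nonzero tangent vector $e$.

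Condition (C) holds for every measure on a sphere, and so for all normalized data. By a transversality count, it also holds for a generic smooth embedding of a closed manifold when $d\ge3m$. The measure $P_1$ may be singular or atomic, and $M$ may be a fractal subset of $\mathcal N$.

Let $T_y$ and $N_y$ be the tangent and normal spaces, and write $\mathrm{II}_\xi=\langle\xi,\mathrm{II}_y(\cdot,\cdot)\rangle$ for $\xi\in N_y$. By compactness, there are constants with $0<a\le\|\mathrm{II}_y(e,e)\|\le b$ for all $y\in M$ and all unit $e\in T_y$. For $y,z\in M$ and $w=\Pi_{T_y}(z-y)$,
$$z-y=w+\tfrac12\mathrm{II}_y(w,w)+o(\|z-y\|^2)\qquad(z\to y). \tag{2}$$
In particular, $M$ contains no line segment.

The *tear set* and its exponent are
$$\Sigma:=\{x:\partial\Psi(x)\text{ is not a single point}\},\qquad \kappa:=\min_{x\in\Sigma}\dim\partial\Psi(x).$$
Thus $\Sigma$ is the discontinuity set of $S$, and $x\in\Sigma$ exactly when $\partial\Psi(x)\not\subset M$. It is nonempty, because the range of $\partial\Psi$ contains the relative interior of $\operatorname{conv}M$.

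**Proposition 2.1.** *The measure $\mathcal H^{d-\kappa}$ is nonzero and $\sigma$-finite on $\Sigma$. Moreover, let $L$ be a linear subspace with $\dim L<\kappa$. For every $x\in\mathbb R^d$ and $p\in\operatorname{dom}\phi$, there is $z\in M$ such that*
$$\Pi_Lz=\Pi_Lp,\qquad \phi(z)-\langle x,z\rangle\le\phi(p)-\langle x,p\rangle. \tag{3}$$

The proof is in Appendix A. Property (3) says that $M$ behaves like a convex set under fewer than $\kappa$ linear constraints.

Below, $|A|$ denotes Lebesgue measure. Constants $C$ depend only on $M$ and $\mathcal N$, while $c$ and $\delta_0$ may also depend on $P_1$. If $f\ge0$ has integral at most $\alpha$ on every unit cube, then $\mathbb Ef(X_0)\le C\alpha$. We use this to pass from cubes to the Gaussian.

#### 2.2.1 Examples

1. **Spheres.** Let $P_1$ be uniform on the unit sphere of $\mathbb R^{j+1}\subset\mathbb R^d$. Then $S(x)=x'/\|x'\|$, where $x'$ is the component of $x$ in $\mathbb R^{j+1}$. Here $\kappa=j+1$ and $\sigma_1=\dots=\sigma_j=1/\|x'\|$.

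2. **Singular measures.** For a strictly convex continuous $g$ and $(x',h)\in\mathbb R^m\times\mathbb R$, put $\Psi(x',h)=\max_{|z|\le1}\{\sqrt{1-z^2}\,\|x'\|+zh-g(z)\}$. Then $P_1=(\nabla\Psi)_\#P_0$ lies on $\mathbb S^m$, and $\kappa=m$. Every interior kink of $g$ gives positive mass to one latitude.

3. **Random matrices.** On real symmetric matrices of size $m+1$, let $\Psi$ be the largest eigenvalue. Then $M\cong\mathbb{RP}^m$ is the set of rank-one projectors, $\kappa=2$, and $\sigma_1$ is the reciprocal of the top spectral gap. Complex Hermitian matrices give $\kappa=3$.

## 3 Analysis of the Jacobian of the Endpoint Map

### 3.1 Proximal sensitivity on a curved manifold

The derivative of $Q$ has eigenvalues in $[0,1]$, and an eigenvalue near $1$ corresponds to a large eigenvalue of $J$. Curvature confines such points to a thin layer along the boundary of each level set of $Q$.

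**Proposition 3.1.** *For every unit cube $K\subset\mathbb R^d$ and every $0<\tau\le1/2$,*
$$\bigl|\{v\in K: Q(v)\in M,\ \|DQ(v)\|\ge1-\tau\}\bigr|\le C\tau .$$

*Proof.* Let $A$ consist of the points of this set that are Lebesgue density points of $Q^{-1}(M)$. It suffices to bound $|A|$.

**Points of $A$ are near the boundary of their level set.** Let $v\in A$ and $y=Q(v)$. Let $e$ be a unit eigenvector of $DQ(v)$ with eigenvalue $1-\tau'$, where $0\le\tau'\le\tau$. By density, there are points $v_s=v+se+o(s)$ in $Q^{-1}(M)$ as $s\downarrow0$. Then $Q(v_s)=y+(1-\tau')se+o(s)$, so $e\in T_y$.

Suppose that $\eta\in N_y$ and $Q(v+\eta)=y$. Apply (1) to $v_s$ and $v+\eta$, use (2), and divide by $s^2$. In the limit,
$$(1-\tau')-\tfrac12(1-\tau')^2\,\mathrm{II}_\eta(e,e)\ge(1-\tau')^2,$$
so $\mathrm{II}_\eta(e,e)\le4\tau$. Taking $\eta$ in the direction of $\mathrm{II}_y(e,e)$, we conclude that
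$$Q(v+\eta)\ne y\quad\text{for some }\eta\in N_y\text{ with }\|\eta\|=5\tau/a. \tag{4}$$

**Straightening the level sets.** Cover $M$ by finitely many charts $Y:U\to\mathcal N$. We take $U$ to be a ball in $\mathbb R^m$ and $Y$ to be a $C^2$ embedding near $\overline U$, with a $C^1$ orthonormal normal frame $E(u)$. We may assume that $Q(A)$ lies in one chart.

Let $v_0$ be the center of $K$. For $v\in A$, put $u=Y^{-1}(Q(v))$ and
$$w=DY(u)^\top(v-v_0)+\ell u,\qquad \zeta=E(u)^\top(v-v_0),$$
where $\ell$ is a constant. For two points $v,v'\in A$, inequality (1) and Taylor's formula give
$$0\le\langle v-v',Y(u)-Y(u')\rangle\le\langle w-w',u-u'\rangle+(C-\ell)\|u-u'\|^2 .$$
Choosing $\ell=C+1$ yields $\|u-u'\|\le\|w-w'\|$. Thus $u$ is a Lipschitz function of $w$, and so is the invertible matrix $[DY(u),E(u)]$. It follows that $\Lambda:v\mapsto(w,\zeta)$ is bi-Lipschitz on $A$. It has bounded range, and $|A|\le C|\Lambda(A)|$.

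Now fix $w$. The corresponding points of $A$ have one value $y$ of $Q$. They lie in one affine space $\mathcal P$ parallel to $N_y$, on which $\zeta$ is an isometric coordinate. By (4), they belong to the convex set $\mathcal P\cap K\cap Q^{-1}(y)$ and are within $5\tau/a$ of its complement in $\mathcal P$. This convex set has diameter at most $\sqrt d$, so such points have $(d-m)$-dimensional measure at most $C\tau$. Fubini's theorem gives $|\Lambda(A)|\le C\tau$. ∎

### 3.2 Singular values and absence of a Cantor part

The distributional derivative $DS=D^2\Psi$ is a positive semidefinite matrix-valued measure with absolutely continuous part $J\,dx$. We use two facts about a function of bounded variation [3, Lemma 3.76 and Proposition 3.92]. Its derivative vanishes on $\mathcal H^{d-1}$-null sets, and its Cantor part vanishes on sets of $\sigma$-finite $\mathcal H^{d-1}$ measure.

**Theorem 3.2.** *Assume (C).*

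1. *The singular part of $DS$ is concentrated on $\Sigma$. Hence $S\in SBV_{\rm loc}$, and $S\in W^{1,1}_{\rm loc}$ if $\kappa\ge2$.*
2. *For every unit cube $K$ and every $\lambda\ge1$,*
$$\int_{K\cap\{\sigma_1>\lambda\}}\det(I+J)\,dx\le\frac C\lambda. \tag{5}$$
*In particular, $\ \mathbb P(\sigma_j(X_0)>\lambda)\le C\lambda^{-j-1}$ for $j=1,\dots,m$.*

*Proof.* We first claim that
$$\operatorname{tr}D^2\Psi(A)\le|R^{-1}(A)|\quad\text{for every Borel set }A. \tag{6}$$
For a mollification $\Psi_n$, the map $R_n=\operatorname{prox}_{\Psi_n}$ pushes Lebesgue measure to $\det(I+D^2\Psi_n)\,dx$, which dominates $\operatorname{tr}D^2\Psi_n\,dx$. The maps $R_n$ converge pointwise to $R$, and $\|R_n(v)-v\|$ is uniformly bounded. Testing against nonnegative $f\in C_c$ and passing to the limit proves (6).

Let $A$ be a Lebesgue-null Borel set disjoint from $\Sigma$. On $R^{-1}(A)$ we have $Q\in M$. By the area formula, $\det DR=0$ almost everywhere on this set, so $\|DQ\|=1$ there. Letting $\tau\downarrow0$ in Proposition 3.1 gives $|R^{-1}(A)|=0$. By (6), $D^2\Psi$ vanishes on $A$. Proposition 2.1 and the two facts above complete the proof of part 1.

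For part 2, let $A$ be the set of regular points in $K$ with $\sigma_1>\lambda$. Each $x\in A$ has the single preimage $v=x+S(x)$ under $R$, and (F3) gives $DR(v)=(I+J)^{-1}$. Therefore $Q(v)\in M$ and $\|DQ(v)\|\ge1-1/(1+\lambda)$. By the area formula, the left side of (5) equals $|R^{-1}(A)|$. The set $R^{-1}(A)\subset K+M$ is covered by boundedly many unit cubes, so Proposition 3.1 proves (5). Finally, $\det(I+J)\ge\lambda^j$ wherever $\sigma_j>\lambda$. ∎

Without (C), local integrability of $\det(I+J)$ gives the bound $\lambda^{-j}$. Curvature gains one power for every singular value, and Example 1 shows that no more can be gained.

Part 1 and Gaussian integration by parts also give an identity for the total size of the jumps. If $\rho_0$ is the Gaussian density and $S^\pm$ are the one-sided limits of $S$ on its jump set, then
$$\int\|S^+-S^-\|\,\rho_0\,d\mathcal H^{d-1}=\mathbb E\langle X_0,X_1\rangle-\mathbb E\operatorname{tr}J(X_0).$$

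### 3.3 Comparability of the leading singular values

To improve the tail of $\sigma_1$ when $\kappa$ is large, we show that it cannot be large alone. Fix a regular point $x$ and put $y=S(x)$. The range of $J$ lies in $T_y$, by (F1) and (F3). For $\xi\in N_y$, define
$$W_\xi:=J^{1/2}\,\mathrm{II}_\xi\,J^{1/2},\qquad s^*(\xi):=\sup\{s\ge0:x+s\xi\in\partial\phi(y)\}.$$
Thus $s^*(\xi)$ measures how far the initial point can move along $\xi$ without changing the sample.

**Lemma 3.3.** *We have $s^*(\xi)>0$, and $sW_\xi\preceq I$ for $0\le s<s^*(\xi)$. If $\kappa\ge2$ and $s^*(\xi)<\infty$, then $1/s^*(\xi)$ is the largest eigenvalue of $W_\xi$, and its multiplicity is at least $\kappa-1$.*

Appendix B derives this from (3).

**Corollary 3.4.** *If $\kappa\ge2$, then $\sigma_{\kappa-1}\ge(a/b)\sigma_1$ at every regular point. Moreover, $\kappa\le m+1$, and for every unit cube $K$ and every $\lambda>0$,*
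$$|K\cap\{\sigma_1>\lambda\}|\le C\lambda^{-\kappa}. \tag{7}$$

*Proof.* Suppose $J\ne0$. Let $e$ be a top unit eigenvector of $J$, and let $\xi$ be the unit vector in the direction of $\mathrm{II}_y(e,e)$. Then $\langle W_\xi e,e\rangle\ge a\sigma_1$, so $s^*(\xi)<\infty$. By Lemma 3.3, $W_\xi$ has at least $\kappa-1$ eigenvalues that are at least $a\sigma_1$. Since $W_\xi\preceq bJ$, the first assertion follows.

Hence $\det(I+J)\ge(a\lambda/b)^{\kappa-1}$ on $\{\sigma_1>\lambda\}$, and (5) gives (7) for $\lambda\ge1$. The case $\lambda<1$ is trivial. Finally, $S$ is a nonconstant Sobolev map, so $J\ne0$ at some regular point. At that point, $\kappa-1\le\operatorname{rank}J\le m$. ∎

## 4 Finite Perturbations of the Initial Point

Let $Z\sim N(0,I_d)$ be independent of $X_0$, and let
$$\Delta_\varepsilon:=\|S(X_0+\varepsilon Z)-S(X_0)\|$$
be the displacement of the generated sample. The following is the main result.

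**Theorem 4.1.** *Assume (C). There are constants $c,C,\delta_0>0$ with the following properties.*

1. *For all $\varepsilon,\delta>0$,*
$$\mathbb P(\Delta_\varepsilon>\delta)\le C(\varepsilon/\delta)^\kappa .$$
*For $0<\varepsilon\le1$, we have $\ \mathbb P(\Delta_\varepsilon>\delta_0)\ge c\,\varepsilon^\kappa$.*
2. *If $\kappa\ge2$, then for $0<\varepsilon\le\delta\le\delta_0$ and $\lambda\ge1$,*
$$\mathbb P(\Delta_\varepsilon>\delta)\ge c\,(\varepsilon/\delta)^\kappa,\qquad c\lambda^{-\kappa}\le\mathbb P(\sigma_1(X_0)>\lambda)\le C\lambda^{-\kappa}.$$
3. *For $p\ge1$, the map $S$ belongs to $W^{1,p}_{\rm loc}(\mathbb R^d;\mathbb R^d)$ if and only if $p<\kappa$.*

The proof is in Appendix C. Part 3 is a self-improvement property. For an integer $k\ge1$, if the discontinuity set is merely $\mathcal H^{d-k}$-null, then $S\in W^{1,p}_{\rm loc}$ for every $p<k+1$, however irregular $P_1$ is. In Example 3, part 2 recovers the classical level-repulsion exponents for the top spectral gap.

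**Corollary 4.2.** *For $p\ge1$, as $\varepsilon\downarrow0$,*
$$\mathbb E\Delta_\varepsilon^p\asymp\begin{cases}\varepsilon^\kappa\log(1/\varepsilon),&p=\kappa\ge2,\\ \varepsilon^{\min(p,\kappa)},&\text{otherwise.}\end{cases}$$

**The curvature assumption is needed.** Let $\Psi(x)=(|x_1|^{4/3}+|x_2|^{4/3})^{3/4}$ on $\mathbb R^2$. The target lies on the analytic curve $y_1^4+y_2^4=1$, which violates (C) at only four points. Here $\Sigma=\{0\}$, so $\kappa=2$. However, $\sigma_1\asymp|x_1|^{-2/3}|x_2|^{-1/3}$ when $|x_1|\le|x_2|$, and symmetrically otherwise. The critical Sobolev exponent is therefore $3/2$.

**Data that span many dimensions.** Put $q=m(m+3)/2$. Let $w(M)=\mathbb E\max_{y\in M}\langle X_0,y\rangle$ be the Gaussian width of $M$. Let $\varrho=\inf_O\mathbb E\operatorname{dist}(X_1,O)$, where $O$ ranges over affine subspaces of dimension at most $q$.

**Proposition 4.3.** *If $\dim\operatorname{aff}M>q$, then $\kappa=1$, $\varrho>0$, and*
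$$\mathbb E\operatorname{dist}(X_0,\Sigma)\le w(M)/\varrho .$$

The proof is in Appendix B. The threshold is sharp, since the real case of Example 3 has $\dim\operatorname{aff}M=q$ and $\kappa=2$. Above the threshold, the flow tears along a set of positive $\mathcal H^{d-1}$ measure, even if $M$ is connected and the density is smooth. The distance bound does not involve the ambient dimension.

**Learned flows.** The convergence analysis in [10] assumes a uniform one-sided Lipschitz bound on the learned field, for a compactly supported source with a continuous Brenier map. For a Gaussian source, such a bound rules out convergence.

**Corollary 4.4.** *Fix $t_1\in(0,1]$. Suppose that a vector field $\widehat u$ generates a flow $\widehat\Phi_t$ and satisfies*
$$\langle\widehat u_t(x)-\widehat u_t(x'),x-x'\rangle\le\beta(t)\|x-x'\|^2,\qquad\int_0^{t_1}\beta(t)_+\,dt\le\Gamma .$$
*Then $\ \mathbb E\|\widehat\Phi_{t_1}(X_0)-\Phi_{t_1}(X_0)\|^2\ge c\,t_1^{2+\kappa}e^{-\kappa\Gamma}$.*

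## 5 Related work

**Sensitivity of generative flows.** The proximal formulation and the Lyapunov analysis are due to [10]. Lei et al. [16] linked discontinuities of Brenier maps to mode collapse. Salmona et al. [22] obtained Lipschitz obstructions for generators of multimodal distributions. The exponent of $\varepsilon$ in Theorem 4.1 is a version of the uncertainty exponent of Grebogi et al. [11], which is typically fractional for chaotic basins.

**Regularity of Brenier maps.** For full-dimensional targets, Sobolev estimates rely on bounds for the densities [9], and the attainable exponent deteriorates with those bounds [24]. McCann and Pass [18] study the nonlocal equation that arises between unequal dimensions. Recent work bounds the dimension of the singular set for smooth data [8] and relates discontinuities to excess Monge–Ampère mass [19]. Carlier, Delalande and Mérigot [6] proved a covering estimate for general Lipschitz convex functions, which gives the upper bound of order $\varepsilon/\delta$. The gains obtained here come from the curvature of the target and use no density bounds.

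**Hamilton–Jacobi equations.** When $M$ lies on the unit sphere, $\Psi$ solves the eikonal equation, and this theory contains the closest earlier results.

- When $\mathcal N$ is a uniformly convex hypersurface, the SBV statement in Theorem 3.2 follows from Bianchini, De Lellis and Robyr [4]. Condition (C) allows any codimension and does not require any $\mathrm{II}_\xi$ to be definite.
- For the sphere, the integrability of curvatures along normal rays in [12] is a relative of (5).
- In the plane, Ignat [13] showed that Sobolev solutions have only vortex singularities, which corresponds to $d=\kappa=2$.
- The dimension statement in Proposition 2.1 is a variant of the propagation of singularities in [2]. Integer dimension is also known for smooth cut loci [14].

To our knowledge, the equivalence in part 3 of Theorem 4.1 is new for $d\ge3$ even when $\mathcal N$ is the sphere.

**Hidden convexity and tight submanifolds.** The principle behind (3), that continuously varying Lagrangian maximizers force convexity, is developed by Chandrasekaran et al. [7]. The number $m(m+3)/2$, and the osculating-space argument that produces it, come from Kuiper's theory of tight immersions [15].

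## 6 Conclusions

On a manifold without asymptotic directions, the response of population OT-CFM to its initial point consists of jumps and a Jacobian with controlled tails. One integer gives the codimension of the tears, the probability of a macroscopic change, and the critical Sobolev exponent. That integer equals one whenever the data span more than $m(m+3)/2$ dimensions. The constants in our lower bounds are not explicit, and finite-batch couplings are not treated.

## References

1. G. Alberti, L. Ambrosio, P. Cannarsa. On the singularities of convex functions. *Manuscripta Math.* 76, 1992.
2. L. Ambrosio, P. Cannarsa, H. M. Soner. On the propagation of singularities of semi-convex functions. *Ann. Sc. Norm. Super. Pisa* 20, 1993.
3. L. Ambrosio, N. Fusco, D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford, 2000.
4. S. Bianchini, C. De Lellis, R. Robyr. SBV regularity for Hamilton–Jacobi equations in $\mathbb R^n$. *Arch. Ration. Mech. Anal.* 200, 2011.
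5. Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44, 1991.
6. G. Carlier, A. Delalande, Q. Mérigot. Quantitative stability of the pushforward operation by an optimal transport map. arXiv:2401.01088.
7. V. Chandrasekaran, T. Duff, J. I. Rodriguez, K. Shu. Lagrangian dual sections: a topological perspective on hidden convexity. arXiv:2510.06112.
8. S. Chen, Q.-R. Li, Y. Li, J. Liu, X. Wu. Hausdorff dimension of the singular set in optimal transport. arXiv:2610.28228.
9. G. De Philippis, A. Figalli. $W^{2,1}$ regularity for solutions of the Monge–Ampère equation. *Invent. Math.* 192, 2013.
10. K. Fukumizu, W. Huang, H. Bao, S. Xu, N. Chandramoorthy. Flow matching from viewpoint of proximal operators. arXiv:2602.12683.
11. C. Grebogi, S. W. McDonald, E. Ott, J. A. Yorke. Final state sensitivity: an obstruction to predictability. *Phys. Lett. A* 99, 1983.
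12. D. Hug, G. Last, W. Weil. A local Steiner-type formula for general closed sets and applications. *Math. Z.* 246, 2004.
13. R. Ignat. Two-dimensional unit-length vector fields of vanishing divergence. *J. Funct. Anal.* 262, 2012.
14. J. Itoh, M. Tanaka. The dimension of a cut locus on a smooth Riemannian manifold. *Tohoku Math. J.* 50, 1998.
15. N. H. Kuiper. Minimal total absolute curvature for immersions. *Invent. Math.* 10, 1970.
16. N. Lei et al. Mode collapse and regularity of optimal transportation maps. arXiv:1902.02934.
17. Y. Lipman et al. Flow matching for generative modeling. *ICLR*, 2023.
18. R. J. McCann, B. Pass. Optimal transportation between unequal dimensions. *Arch. Ration. Mech. Anal.* 238, 2020.
19. R. J. McCann, A. Rakshit. Discontinuities in optimal transport between nonconvex domains. arXiv:2611.03950.
20. A.-A. Pooladian et al. Multisample flow matching: straightening flows with minibatch couplings. *ICML*, 2023.
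21. R. T. Rockafellar, R. J.-B. Wets. *Variational Analysis.* Springer, 1998.
22. A. Salmona, V. De Bortoli, J. Delon, A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.
23. A. Tong et al. Improving and generalizing flow-based generative models with minibatch optimal transport. *TMLR*, 2024.
24. X.-J. Wang. Some counterexamples to the regularity of Monge–Ampère equations. *Proc. Amer. Math. Soc.* 123, 1995.

## Appendix A. Proof of Proposition 2.1

For a finite convex function, the set where the subdifferential has dimension at least $j$ has $\sigma$-finite $\mathcal H^{d-j}$ measure [1]. This gives the $\sigma$-finiteness claim. It also gives $\mathcal H^{d-k}(\Sigma)=0$ for $k<\kappa$.

We show that (3) holds whenever $\mathcal H^{d-k}(\Sigma)=0$ and $\dim L=k$. The projection of $\Sigma$ to $L^\perp$ is then null, so there are $x_n\to x$ with $(x_n+L)\cap\Sigma=\emptyset$. Let $u_n$ minimize
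$$u\mapsto\Psi(x_n+u)-\langle p,u\rangle+\frac{\|u\|^2}{2n}\qquad\text{over }L,$$
and put $z_n=\nabla\Psi(x_n+u_n)\in M$. Optimality gives $\Pi_L(z_n-p)=-u_n/n$. By the Fenchel–Young inequality and its equality case,
$$
\begin{aligned}
-\Psi(x_n)\le\phi(z_n)-\langle x_n,z_n\rangle
&=\langle u_n,p\rangle-\Psi(x_n+u_n)-\frac{\|u_n\|^2}{n}\\
&\le\phi(p)-\langle x_n,p\rangle-\frac{\|u_n\|^2}{n}.
\end{aligned}
$$
Hence $\|u_n\|^2/n$ is bounded, and $u_n/n\to0$. Any limit point $z\in M$ of $(z_n)$ satisfies (3), because $\phi$ is lower semicontinuous.

It remains to prove that $\mathcal H^{d-\kappa}(\Sigma)>0$. Otherwise, (3) also holds for $\dim L=\kappa$. Choose $x$ with $\dim\partial\Psi(x)=\kappa$, let $L$ be parallel to this set, and take $p\in\partial\Psi(x)\setminus M$. The point $p$ minimizes $\phi-\langle x,\cdot\rangle$, so the point $z\in M$ given by (3) also belongs to $\partial\Psi(x)$. Since $\Pi_L$ is injective on that set, $z=p$. This is a contradiction. ∎

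## Appendix B. Details on the normal fibers

Fix a regular point $x$, put $y=S(x)$, and define the Fenchel slack
$$G(z):=\phi(z)+\Psi(x)-\langle x,z\rangle .$$
It is convex and nonnegative, and $G(y)=0$. For all $h$ and $z$,
$$G(z)\ge\langle h,z-y\rangle-\bigl[\Psi(x+h)-\Psi(x)-\langle y,h\rangle\bigr], \tag{8}$$
with equality if $z\in\partial\Psi(x+h)$.

The bracket equals $\frac12\langle Jh,h\rangle+o(\|h\|^2)$ as $h\to0$. Since $\Psi$ is Lipschitz, the bracket is bounded by a multiple of $\|h\|^2$ for all $h$. Optimizing over $h$ gives a constant $c_x>0$ such that
$$G(z)\ge c_x\|z-y\|^2 . \tag{9}$$
By (F1), we also have
$$x+s\xi\in\partial\phi(y)\iff G(z)\ge s\langle\xi,z-y\rangle\ \text{ for all }z\in M. \tag{10}$$

### B.1 Proof of Lemma 3.3

For $\xi\in N_y$, equation (2) and compactness bound $|\langle\xi,z-y\rangle|$ by a multiple of $\|z-y\|^2$ on $M$. Thus (9) and (10) give $s^*(\xi)>0$.

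Suppose that (10) holds for some $s\ge0$. Take $z_r\in M\cap\partial\Psi(x+rh)$, so that $z_r=y+rJh+o(r)$. The equality case of (8) and equation (2) give
$$G(z_r)=\tfrac12r^2\langle Jh,h\rangle+o(r^2),\qquad\langle\xi,z_r-y\rangle=\tfrac12r^2\,\mathrm{II}_\xi(Jh,Jh)+o(r^2).$$
Hence $s\,\mathrm{II}_\xi(Jh,Jh)\le\langle Jh,h\rangle$ for every $h$, which is equivalent to $sW_\xi\preceq I$.

Now assume $\kappa\ge2$, and rescale $\xi$ so that $s^*(\xi)=1$. Then $W_\xi\preceq I$. Put $V=J^{1/2}\ker(I-W_\xi)\subset T_y$, and suppose for contradiction that $\dim\ker(I-W_\xi)<\kappa-1$. The space $L=V\oplus\mathbb R\xi$ then has dimension less than $\kappa$.

Fix $\theta\in(0,1)$. By (10) and the definition of $s^*$, there is $\bar z\in M$ with
$$G(\bar z)<(1+\theta)\gamma,\qquad\gamma:=\langle\xi,\bar z-y\rangle>0 .$$
For small $r>0$, put $p_r=y+(r^2/\gamma)(\bar z-y)$. Convexity gives $G(p_r)\le(1+\theta)r^2$. Applying (3) to $p_r$ produces $z_r\in M$ with
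$$\langle\xi,z_r-y\rangle=r^2,\qquad\Pi_V(z_r-y)=O(r^2),\qquad G(z_r)\le(1+\theta)r^2 .$$

By (9), the vectors $(z_r-y)/r$ are bounded, uniformly in $\theta$. Let $w$ be a limit point as $r\downarrow0$. Using (2), and (8) with $rh$ in place of $h$, we obtain
$$w\in T_y,\qquad w\perp V,\qquad\mathrm{II}_\xi(w,w)=2,\qquad\sup_h\Bigl\{\langle h,w\rangle-\tfrac12\langle Jh,h\rangle\Bigr\}\le1+\theta .$$
Letting $\theta\downarrow0$ along a subsequence gives a vector $w$ with the same properties and with $1$ on the right side.

The last inequality means that $w=J^{1/2}g$ for some $g$ with $\|g\|^2\le2$. Since $\langle W_\xi g,g\rangle=2$ and $W_\xi\preceq I$, we get $g\in\ker(I-W_\xi)$. Thus $w\in V$. Together with $w\perp V$, this forces $w=0$, which contradicts $\mathrm{II}_\xi(w,w)=2$. ∎

### B.2 Proof of Proposition 4.3

Let $O_y=y+T_y+\operatorname{span}\{\mathrm{II}_y(e,e):e\in T_y\}$. This affine space has dimension at most $q$. Every vector $\xi$ orthogonal to it is normal and satisfies $\mathrm{II}_\xi=0$.

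Suppose that $\kappa\ge2$. For such $\xi$ we have $W_{\pm\xi}=0$, so Lemma 3.3 gives $s^*(\pm\xi)=\infty$. By (10), $\langle\xi,z-y\rangle=0$ on $M\cap\operatorname{dom}\phi$, and therefore on $M$. Thus $M\subset O_y$, contrary to the hypothesis. Hence $\kappa=1$. The infimum defining $\varrho$ is attained by compactness, and it is positive because $M$ lies in no competing subspace.

For the distance bound, take $z\in(M\cap\operatorname{dom}\phi)\setminus O_y$. Choose a unit vector $\xi$ orthogonal to $O_y$ with $\langle\xi,z-y\rangle=\operatorname{dist}(z,O_y)$. Let $s_1>G(z)/\operatorname{dist}(z,O_y)$. By (10), $y\notin\partial\Psi(x+s_1\xi)$.

The points of $\partial\Psi(x+s\xi)$ minimize $G-s\langle\xi,\cdot-y\rangle$, and this function vanishes at $y$. By (2), (9) and $\mathrm{II}_\xi=0$, it is positive on one fixed punctured neighborhood of $y$ in $M$, for all $s\in[0,s_1]$. Thus $S$ cannot move continuously away from $y$ along the segment $[x,x+s_1\xi]$, and this segment must meet $\Sigma$. Consequently,
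$$\operatorname{dist}(x,\Sigma)\,\operatorname{dist}(z,O_y)\le\phi(z)+\Psi(x)-\langle x,z\rangle .$$
This also holds trivially for $z\in O_y$. Integrating over independent $z\sim P_1$ and $x\sim P_0$ gives
$$\varrho\,\mathbb E\operatorname{dist}(X_0,\Sigma)\le\mathbb E\phi(X_1)+\mathbb E\Psi(X_0)=\mathbb E\langle X_0,X_1\rangle\le w(M).\qquad∎$$

## Appendix C. Details of the perturbation analysis in Section 4

Write $d_h(x)=\|S(x+h)-S(x)\|$. If $S\in W^{1,1}_{\rm loc}$, then for every $h$ and almost every $x$,
$$d_h(x)\le\|h\|\int_0^1\sigma_1(x+\theta h)\,d\theta. \tag{11}$$

### C.1 Upper bounds

By (6), the total variation of $DS$ on each unit cube $K$ is at most $C$. Hence $\int_Kd_h\le C\|h\|$ for all $h$, and
$$\mathbb E\Delta_\varepsilon\le C\varepsilon. \tag{12}$$
Markov's inequality proves the upper bound in part 1 when $\kappa=1$.

Let $\kappa\ge2$. By (7), $\int_K(\sigma_1-\lambda)_+\le C\lambda^{1-\kappa}$ for every unit cube and every $\lambda>0$. Theorem 3.2 allows us to use (11), and Jensen's inequality gives
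$$\frac\delta2\,|K\cap\{d_h>\delta\}|\le\int_K\Bigl(d_h-\frac\delta2\Bigr)_+\le C\|h\|\Bigl(\frac{\delta}{\|h\|}\Bigr)^{1-\kappa}.$$
Thus $\mathbb P(d_h(X_0)>\delta)\le C(\|h\|/\delta)^\kappa$. Setting $h=\varepsilon Z$ and averaging proves the upper bound in part 1. The upper bound in part 2 follows directly from (7).

### C.2 Lower bounds

**Lemma C.1.** *There are $\delta_0\in(0,1]$, $r_0<\infty$ and $c>0$ with the following property. For every $r\in(0,1]$, the ball $B_{r_0}$ contains at least $cr^{\kappa-d}$ disjoint balls of radius $r$. Each of them contains two sets $A_+$ and $A_-$, of volume at least $cr^d$, such that*
$$\|S(x_+)-S(x_-)\|\ge2\delta_0\qquad\text{for all }x_\pm\in A_\pm\setminus\Sigma .$$

*Proof.* By Proposition 2.1, we can choose $\delta_0$ and $r_0$ so that
$$E=\{x\in B_{r_0-1}:\operatorname{diam}\partial\Psi(x)\ge4\delta_0\}$$
has positive $\mathcal H^{d-\kappa}$ measure, and hence positive Hausdorff content. A maximal $2r$-separated subset of $E$ therefore has at least $cr^{\kappa-d}$ points. We use the open balls of radius $r$ about these points.

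At a center $x$, choose $y_\pm\in\partial\Psi(x)$ with $\|y_+-y_-\|\ge4\delta_0$. Let $e$ be the unit vector in the direction of $y_+-y_-$, and put
$$A_\pm=\Bigl\{x+su:\ 0<s<r,\ \|u\|=1,\ \|u\mp e\|\le\frac{\delta_0}{\operatorname{diam}M}\Bigr\}.$$
For $x_+=x+su\in A_+\setminus\Sigma$, monotonicity gives $\langle S(x_+)-y_+,u\rangle\ge0$. Hence $\langle S(x_+)-y_+,e\rangle\ge-\delta_0$. Similarly, $\langle S(x_-)-y_-,e\rangle\le\delta_0$. Subtracting proves the claim. ∎

Substituting $x=x_-$ and $x+rh=x_+$, and summing over the balls, we obtain
$$\int_{B_2}\int_{B_{r_0}}(d_{rh}(x)-\delta_0)_+\,dx\,dh\ge c\,r^\kappa\qquad(0<r\le1). \tag{13}$$
The integrand is bounded, and the Gaussian densities are bounded below on these balls. Taking $r=\varepsilon$ proves the lower bound in part 1.

Now let $\kappa\ge2$ and $\varepsilon\le\delta\le\delta_0$. Put $n=\lfloor\delta_0/\delta\rfloor$ and $r=n\varepsilon\le1$. The triangle inequality gives
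$$(d_{rh}(x)-\delta_0)_+\le\sum_{i=0}^{n-1}\bigl(d_{\varepsilon h}(x+i\varepsilon h)-\delta\bigr)_+ .$$
Inserting this in (13) yields
$$\mathbb E(\Delta_\varepsilon-\delta)_+\ge c\,r^\kappa/n\ge c\,\delta(\varepsilon/\delta)^\kappa .$$
On the other hand, the upper bound in part 1 gives, for every $A>1$,
$$\mathbb E(\Delta_\varepsilon-\delta)_+=\int_\delta^\infty\mathbb P(\Delta_\varepsilon>s)\,ds\le A\delta\,\mathbb P(\Delta_\varepsilon>\delta)+CA^{1-\kappa}\delta(\varepsilon/\delta)^\kappa .$$
Choosing a sufficiently large fixed $A$ proves the first inequality in part 2.

Next, suppose that $S\in W^{1,1}_{\rm loc}$, with any value of $\kappa$. Apply (11) and Jensen's inequality in (13), with $r=\delta_0/(2\lambda)$. This gives
$$\int_{B_{r_0+2}}(\sigma_1-\lambda)_+\,dx\ge c\,\lambda^{1-\kappa}\qquad(\lambda\ge1). \tag{14}$$
If $\kappa\ge2$, then (14), (7) and the same choice of a large $A$ give $\mathbb P(\sigma_1(X_0)>\lambda)\ge c\lambda^{-\kappa}$. This completes part 2.

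### C.3 Sobolev regularity

If $1\le p<\kappa$, then $\kappa\ge2$, and Theorem 3.2 together with (7) gives $S\in W^{1,p}_{\rm loc}$. Conversely, suppose that $S\in W^{1,\kappa}_{\rm loc}$. The left side of (14) is then at most
$$\lambda^{1-\kappa}\int_{B_{r_0+2}\cap\{\sigma_1>\lambda\}}\sigma_1^\kappa\,dx=o(\lambda^{1-\kappa}),$$
which contradicts (14). This proves part 3 and completes the proof of Theorem 4.1. ∎

### C.4 Proofs of the corollaries

*Corollary 4.2.* If $\kappa=1$, combine (12), the bound $\Delta_\varepsilon\le\operatorname{diam}M$, and the lower bound in part 1. If $\kappa\ge2$, write
$$\mathbb E\Delta_\varepsilon^p=p\int_0^{\operatorname{diam}M}\delta^{p-1}\,\mathbb P(\Delta_\varepsilon>\delta)\,d\delta .$$
The probability is at most $\min\{1,C(\varepsilon/\delta)^\kappa\}$, and it is at least $c(\varepsilon/\delta)^\kappa$ on $[\varepsilon,\delta_0]$. Integration gives the stated orders. ∎

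*Corollary 4.4.* By Grönwall's inequality, $\widehat\Phi_{t_1}$ is $e^\Gamma$-Lipschitz. The map $T=(\widehat\Phi_{t_1}-(1-t_1)\mathrm{id})/t_1$ is therefore Lipschitz with constant $\ell=2e^\Gamma/t_1$.

Apply Lemma C.1 with $r=\delta_0/(2\ell)$. On each ball, $T$ oscillates by at most $\delta_0$. Hence $\|T-S\|\ge\delta_0/2$ almost everywhere on at least one of $A_+$ and $A_-$. Summing over the balls gives $\mathbb E\|T(X_0)-S(X_0)\|^2\ge c\,\ell^{-\kappa}$. Since $\widehat\Phi_{t_1}-\Phi_{t_1}=t_1(T-S)$, the result follows. ∎
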